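# Probabilistic error analysis of one-step ODE methods with few or no random bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for limited-precision stochastic rounding grow as $\sqrt n\,u_p+nu_{p+r}$, where $p$ is the precision, $r$ is the number of random bits, and $u_p=2^{1-p}$. They suggest taking $r\approx(\log_2n)/2$. We show that numerical integration typically needs fewer bits, and often none, if the preliminary rounding to $p+r$ bits is to nearest. We consider $n$ steps of a one-step method on a fixed time interval, without underflow or overflow. The case $r=0$ is ordinary round-to-nearest.

For a smooth equation whose solutions avoid the critical points of each component of the acceleration, and an initial value drawn from any density, the accumulated rounding error is $\mathcal O(\sqrt n\,u_p+(nu_{p+r})^{3/2})$ with high probability, up to logarithmic factors, whenever the bound is small. The second term is attained when a component has a nondegenerate inflection point inside a binade. For such problems the threshold for square-root growth is $\max\{0,(2\log_2n-p)/3\}$ random bits, up to $\mathcal O(\log\log n)$.

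We also prove the Gaussian law predicted by Henrici's statistical model, including for round-to-nearest. It holds for analytic equations in which no linear combination of the coordinates is always polynomial in time, for almost every initial value, when the step size is slightly randomized, $r$ is fixed, and $p/\log n\to\infty$. No statistical assumption is made on the deterministic rounding errors.

**MSC classification** 65G50, 65L70, 11K38, 60F17.

## 1 Introduction

A time-stepping method repeatedly adds a small increment to its state, and each sum has to be rounded. After $n$ steps, the accumulated rounding error can be of order $nu_p$. *Stochastic rounding* (SR) chooses randomly between the two neighbors of each sum. The errors then form a martingale, and the bound drops to order $\sqrt n\,u_p$ [4].

Hardware uses only a finite number $r$ of random bits. El Arar, Fasi, Filip, and Mikaitis [7] model this by a deterministic rounding to $p+r$ bits followed by exact SR. They bound the deterministic errors in the worst case, obtain estimates proportional to $\sqrt n\,u_p+nu_{p+r}$, and recommend $r=\lceil(\log_2n)/2\rceil$. The same rule has been derived for other algorithms [8], and the survey [9] lists the minimum number of bits needed in applications as an open question.

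In [7] the first rounding is a truncation, and using round-to-nearest (RN) instead only halves the second term of the bound. Fitzgibbon and Felix [11] show that RN removes the bias of a single operation on average over its input. This variant is called StochasticC in the IEEE P3109 report [9, sect. 3]. Their result leaves open whether the deterministic errors cancel along a run.

For $r=0$ that question is much older. Brouwer [2], Rademacher [18], and Henrici [15] predicted square-root growth, and a Gaussian law, by *assuming* that the local errors are independent and uniform. Experiments support the prediction [14]. However, Huskey and Hartree [16] found stretches of an integration in which the errors accumulate systematically, and Forsythe [12] proposed random rounding as a remedy. The closest rigorous results we know for deterministic rounding, by Diamond and Vladimirov [5] and by Vivaldi and Vladimirov [20], let the precision tend to infinity before the number of steps.

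Two difficulties arise when $n$ is much larger than $p$. The input contains only $\mathcal O(p)$ bits, so the errors cannot be independent. Moreover, each error changes all later operands. We show that this feedback can be controlled by monotonicity, which reduces the problem to the distribution modulo one of the increments computed in *exact* arithmetic. Our contributions are as follows.

- In Section 3, we prove two results on that distribution. The first adapts the metric discrepancy method of Erdős and Koksma [10] and of Cassels [3].
- In Section 4.1, we prove a probabilistic error bound for every $r\ge0$, for random initial values under the nondegeneracy condition (A). For RN it is $\mathcal O(u_p\sqrt n\log^2n)$ as long as $n\le2^{p/2}$.
- In Section 4.2, we prove Henrici's Gaussian law for analytic equations satisfying condition (B), with a randomized step size and $p/\log n\to\infty$.
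- In Section 5, we prove a lower bound at inflection points and deduce the threshold for $r$.
- In Section 6, we verify (A) and (B) for the Kepler problem and the Lorenz system.

## 2 Notation and definitions

We write $|\cdot|$ for the maximum norm, and $|J|$ for the size of a finite set. The positive constants $c,C$ may change from line to line. They never depend on $n$ or $p$, and they depend on $r$ only in Section 4.2. The notation $\mathcal O(n^{-\infty})$ means $\mathcal O(n^{-A})$ for every $A$, and $o_P(1)$ denotes convergence to zero in probability.

### 2.1 Uniform distribution

Let $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. The *discrepancy* of real numbers $(\theta_k)_{k\in J}$ is
$$D(J)=\sup_{I}\big|\#\{k\in J:\theta_k\bmod1\in I\}-|J|\operatorname{length}(I)\big|,$$
where $I$ ranges over the arcs of $\mathbb R/\mathbb Z$. We use three classical tools.

*Erdős–Turán inequality* [6, 17]. For every integer $M\ge1$,
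$$D(J)\le C\Big(\frac{|J|}M+\sum_{m=1}^M\frac1m\Big|\sum_{k\in J}\chi(m\theta_k)\Big|\Big).\tag{1}$$
Its multidimensional version, the Erdős–Turán–Koksma inequality, implies the following. If the nonzero Fourier coefficients of order at most $M$ of a probability law on $(\mathbb R/\mathbb Z)^K$ are bounded by $\gamma$, then the law differs from the uniform one by at most $C_K(M^{-1}+M^K\gamma)$ on every box.

*Rademacher–Menshov inequality.* If $\|\sum_{k\in J}\xi_k\|_{L^2}^2\le V|J|$ for every interval $J\subset\{0,\dots,n-1\}$, then
$$\Big\|\max_J\Big|\sum_{k\in J}\xi_k\Big|\Big\|_{L^2}\le C\sqrt{Vn}\,\log n.\tag{2}$$
This follows by splitting $J$ into dyadic intervals, at most two of each length.

*Van der Corput's lemma* [19, chap. VIII]. If a real function satisfies $|f^{(j)}|\ge\gamma$ on an interval and $j\ge2$, then $|\int\chi(f)|\le C_j\gamma^{-1/j}$ over that interval. We also use the companion sublevel estimate: for $j\ge1$, the set $\{|f|\le s\}$ has measure at most $C_j(s/\gamma)^{1/j}$.

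Let $\psi(\theta)$ be the integer nearest to $\theta$, minus $\theta$. At half-integers it may take either value $\pm1/2$. Put $\psi_r(\theta)=2^{-r}\psi(2^r\theta)$.

**Lemma 1.** *If $|\theta'-\theta|\le s$, then*
$$\psi_r(\theta-s)-2s\le\psi_r(\theta')\le\psi_r(\theta+s)+2s,\tag{3}$$
*with ties resolved downward on the left and upward on the right. If $|\theta_k'-\theta_k|\le s$ for all $k\in J$, then*
$$\Big|\sum_{k\in J}\psi(\theta_k')\Big|\le D(J)+2s|J|.\tag{4}$$

*Proof.* The function $\theta+\psi_r(\theta)$ is nondecreasing, which gives (3). With either fixed tie rule, the function $\psi(\cdot\pm s)$ has mean zero and a range of length one, and its superlevel sets are arcs. Integrating over the levels gives $|\sum_J\psi(\theta_k\pm s)|\le D(J)$, and (4) follows from (3). ∎

### 2.2 Floating-point arithmetic and stochastic rounding

Let $\mathcal F$ be the set of binary floating-point numbers of precision $p$, with unbounded exponent range. The *exponent* of $y\ne0$ is $\lfloor\log_2|y|\rfloor$. We abbreviate
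$$u=u_p,\qquad\varepsilon=u_{p+r},\qquad\eta=n\varepsilon.$$
Exact SR, denoted by $\mathrm{SR}_p(y)$, returns one of the two neighbors of $y$ in $\mathcal F$, with mean $y$.

**Definition 2.** For $r\ge0$, let $\mathrm{SR}_{p,r}(y)=\mathrm{SR}_p(\mathrm{fl}_{p+r}(y))$, where $\mathrm{fl}_{p+r}$ rounds to nearest in precision $p+r$, with any tie-breaking rule.

This operator uses $r$ random bits, and $\mathrm{SR}_{p,0}$ is RN. We split its error as
$$\mathrm{SR}_{p,r}(y)=y+\beta+\alpha,\qquad\beta=\mathrm{fl}_{p+r}(y)-y.$$
Then $|\beta|\le\varepsilon|y|$, $|\alpha|\le u|y|$, and $\alpha$ has mean zero.

Suppose that $y=X+\Delta$, where $X\in\mathcal F$ has the same exponent $e$ as $y$. Since $X$ is a multiple of $2^eu$, the error depends only on $\Delta$:
$$\beta=2^e\varepsilon\,\psi\Big(\frac{\Delta}{2^e\varepsilon}\Big)=2^eu\,\psi_r\Big(\frac\Delta{2^eu}\Big),\qquad\mathbb V(\alpha)=4^eu^2\,v_r\Big(\frac\Delta{2^eu}\Big).\tag{5}$$
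Here $v_r(\theta)=q(1-q)$, where $q$ is the fractional part of $\theta+\psi_r(\theta)$. Direct integration gives
$$\int_0^1\psi_r=0,\qquad\int_0^1\psi_r^2=\frac{4^{-r}}{12},\qquad\int_0^1v_r=\frac{1-4^{-r}}6.\tag{6}$$

### 2.3 One-step methods

Let $b$ be a $C^\infty$ vector field on a connected open set $\Omega\subset\mathbb R^d$, with flow $\varphi_t$, and let $x(t)=\varphi_t(x_0)$. Put $\mathcal L=b\cdot\nabla$ and $a_i=\mathcal Lb_i$, so that $x_i''(t)=a_i(x(t))$.

Let $\Phi(h,x)$ be smooth near $\{0\}\times\Omega$, with $\Phi(0,\cdot)=b$. Every consistent Runge–Kutta method has such an increment function, which is analytic if $b$ is. For $h=\tau/n$, we compare the following recurrences.

| Limited-precision SR | Exact computation |
|---|---|
| $\widehat x_0=\mathrm{fl}_p(x_0)$ | $x_0$ |
| $\widehat\Delta_k=h\Phi(h,\widehat x_k)+\mathcal O(hu)$ | $\Delta_k=h\Phi(h,x_k)$ |
| $\widehat x_{k+1}=\mathrm{SR}_{p,r}(\widehat x_k+\widehat\Delta_k)$ | $x_{k+1}=x_k+\Delta_k$ |

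Each component of the update uses fresh, independent bits. The term $\mathcal O(hu)$ is uniform for $\widehat x_k$ in compact sets, and may depend arbitrarily on the past. It covers the rounding of $h$ and all operations inside the stages, provided $b$ is evaluated with error $\mathcal O(u)$.

The *accumulated rounding error* $z_k=\widehat x_k-x_k$ satisfies
$$z_j-z_l=\sum_{k=l}^{j-1}\big(\widehat\Delta_k-\Delta_k+\beta_k+\alpha_k\big),\qquad|\widehat\Delta_k-\Delta_k|\le Ch(|z_k|+u),\tag{7}$$
while both sequences stay in a fixed compact subset of $\Omega$. The $\alpha_k$ are martingale differences. By standard convergence theory, $x_k-\varphi_{kh}(x_0)=\mathcal O(h)$, and the same holds for any fixed number of derivatives in $x_0$.

We use two nondegeneracy conditions.

**(A)** The solution exists on $[0,\tau]$, and $\nabla a_i(x(t))\ne0$ for all $i$ and all $t\in[0,\tau]$.

**(B)** The functions $b$ and $\Phi$ are real analytic. For every $l\ge0$, the functions $\mathcal L^lb_1,\dots,\mathcal L^lb_d$ are linearly independent on $\Omega$.

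The independence in (B) fails only if some nonzero linear combination $w\cdot x(t)$ is a polynomial in $t$ for every solution, as happens for a linear first integral.

## 3 Properties of the exact increments

By (5), the local errors are governed by the fractional parts of large multiples of the increments. This section concerns exact arithmetic only.

### 3.1 Random initial value

**Lemma 3.** *Fix $\tau$ and a compact set $\mathcal K$ of initial values satisfying* (A). *For $T>0$, let $D_i(T,x_0)$ be the largest discrepancy of $(T\Phi_i(h,x_k))_{k\in J}$ over all intervals $J\subset\{0,\dots,n-1\}$. For all large $n$ and all $T>0$,*
$$\int_{\mathcal K}D_i(T,x_0)\,dx_0\le C\big(\sqrt n\log^2n+nT^{-1/2}\log n\big).$$

*Proof.* Regard $G_k=\Phi_i(h,x_k)$ as a function of $x_0$. Taylor's formula gives
$$\frac{G_{k+1}-G_k}h=a_i\circ\varphi_{kh}+\mathcal O(h)\tag{8}$$
in the $C^3$ norm on a neighborhood of $\mathcal K$.

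By (A), the gradient of $a_i\circ\varphi_t$ is bounded away from zero near $\mathcal K$. We can therefore cover $\mathcal K$ by finitely many balls, and split $[0,\tau]$ into finitely many pieces, with the following property. For each ball and each piece there is a unit vector $w$ with $\partial_w(a_i\circ\varphi_t)\ge c$ on the doubled ball, for all $t$ in the piece.

Let $kh$ and $lh$ be distinct times in the same piece. By (8), the function $Q=(G_l-G_k)/((l-k)h)$ is bounded in $C^3$ and satisfies $\partial_wQ\ge c/2$. Let $\omega\ge0$ be a smooth cutoff, equal to one on the ball and supported in its double. Two integrations by parts along $w$ give, for $\Lambda>0$,
$$\Big|\int\omega\,\chi\big(\Lambda(G_l-G_k)\big)\,dx_0\Big|\le C(1+\Lambda h|l-k|)^{-2}.$$
Expanding the square and summing over the balls and pieces, we obtain
$$\int_{\mathcal K}\Big|\sum_{k\in J}\chi(\Lambda G_k)\Big|^2dx_0\le C|J|\Big(1+\frac n\Lambda\Big).$$
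Now use (2) with $\Lambda=mT$, and (1) with $M=n$. The integral in the statement is at most
$$C+C\log n\sum_{m=1}^n\frac1m\Big(\sqrt n+\frac n{\sqrt{mT}}\Big).\qquad∎$$

### 3.2 Random step size

We now fix $x_0$ and show that varying the step size makes any bounded number of increments nearly independent modulo a fine grid.

**Definition 4.** An initial value $x_0$ is *generic* if both of the following hold.

1. For each $l\ge1$ there are $c_l,C_l>0$ such that $|\mu\cdot x^{(l)}(0)|\ge c_l|\mu|^{-C_l}$ for all nonzero $\mu\in\mathbb Z^d$.
2. We have $x_i'(t)\ne0$ whenever $|x_i(t)|$ is zero or a power of two.

**Lemma 5.** *Under* (B), *almost every $x_0\in\Omega$ is generic.*

*Proof.* Fix $l$ and a closed ball in $\Omega$. The functions $f_w=w\cdot\mathcal L^{l-1}b$, with $|w|=1$, form a compact family of nonzero analytic functions. Near each pair $(w,x_0)$, some directional derivative of some order is bounded away from zero. Compactness, the sublevel estimate, and Fubini's theorem give $\gamma>0$ such that $\{|f_w|\le s\}$ has volume at most $Cs^\gamma$ in the ball. Take $w=\mu/|\mu|$ and $s=|\mu|^{-(d+1)/\gamma}$. These volumes are summable over $\mu$, and each zero set is null, so the Borel–Cantelli lemma gives property 1.

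For property 2, let $y$ range over one of the countably many hyperplanes involved. The map $(t,y)\mapsto\varphi_{-t}(y)$ is critical exactly where $b_i(y)=0$. Its critical values form a null set by Sard's theorem. ∎

We need a bound on the order of vanishing in an analytic family. The next lemma is a form of the Bautin ideal argument; see Françoise and Yomdin [21].

**Lemma 6.** *Let $F(y,\tau)$ be real analytic near $Y\times[0,\tau_1]$, with $Y$ compact. For each $l$ there are $N_1$ and $C$ such that*
$$|\partial_\tau^lF(y,0)|\le C\max_{0\le j\le N_1}|\partial_\tau^jF(y,\tau)|\qquad\text{on }Y\times[0,\tau_1].$$

*Proof.* By compactness, it suffices to work near one point $(y_0,\tau_0)$. Let $\mathcal A$ be the ring of analytic germs at $y_0$, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by all $f_j=\partial_\tau^jF(\cdot,\tau_0)$. Since $\mathcal A$ is Noetherian, finitely many $f_0,\dots,f_{N_1}$ generate $\mathcal I$. Put $f_*(y)=\max_{j\le N_1}|f_j(y)|$.

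The image of $F(\cdot,\tau)$ in the finite-dimensional space $\mathcal A/(\mathcal I+\mathfrak m^k)$ is analytic in $\tau$ and vanishes to infinite order at $\tau_0$. It is therefore zero. By Krull's intersection theorem,
$$\partial_\tau^lF(\cdot,0)\in\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I.$$
Hence $|\partial_\tau^lF(y,0)|\le Cf_*(y)$ near $y_0$.

Next write $\partial_\tau^jF=f_j+(\tau-\tau_0)H_j$. All Taylor coefficients of $H_j$ in $\tau-\tau_0$ lie in $\mathcal I$. Krull's theorem, now in the ring of germs at $(y_0,\tau_0)$, places $H_j$ in the ideal generated by $f_0,\dots,f_{N_1}$. Thus $|H_j|\le Cf_*$, and $\max_{j\le N_1}|\partial_\tau^jF|\ge f_*/2$ near $(y_0,\tau_0)$. ∎

**Lemma 7.** *Assume* (B). *Let $x_0$ be generic, let the solution exist on $[0,\tau_*]$, and let $\tau$ be uniform on $[\tau_*,\tau_*+1/n]$. Fix $K$, and let $\Lambda=\Lambda_n$ satisfy $\log\Lambda/\log n\to\infty$. Then*
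$$\mathbb E\,\chi\Big(\Lambda\sum_{j=1}^Km_j\Delta_{k_j,i_j}\Big)=\mathcal O(n^{-\infty}),$$
*uniformly over distinct pairs $(k_j,i_j)$ with $0\le k_j<n$, and over $m\in\mathbb Z^K$ with $0<|m|\le n^K$.*

*Proof.* Let $f(\tau)=\sum_jm_j\Delta_{k_j,i_j}$. Choose $\tau_1>\tau_*$ inside the interval of existence.

*Step 1: an analytic approximation.* For each $N$ there is an analytic modified vector field $b+hb^{[1]}+\dots+h^Nb^{[N]}$ whose flow $\varphi^h_t$ satisfies
$$\varphi_h^h(x)=x+h\Phi(h,x)+\mathcal O(h^{N+2});$$
see [13, chap. IX]. By analyticity, this also holds for small complex $h$ and for complex $x$ near the solution. Gronwall's inequality gives $x_k=\varphi^h_{kh}(x_0)+\mathcal O(n^{-N})$ for all $\tau$ in a fixed convex complex neighborhood of $[0,\tau_1]$.

For $y=(w,s,\nu)$, define
$$F(y,\tau)=\sum_jw_j\big[\varphi^{\nu\tau}_{(s_j+\nu)\tau}(x_0)-\varphi^{\nu\tau}_{s_j\tau}(x_0)\big]_{i_j}.$$
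We let $y$ range over the compact set $|w|\le1$, $0\le\nu\le\nu_0$, $0\le s_j\le1-\nu$, with $\nu_0$ small. There are finitely many choices of the $i_j$. For $w=m/|m|$, $s_j=k_j/n$, and $\nu=1/n$, we have
$$f=|m|F(y,\cdot)+\mathcal O(n^{K-N}).\tag{9}$$
By Cauchy's estimates, (9) also holds for each fixed derivative in $\tau$.

*Step 2: one Taylor coefficient is not too small.* Expand $\varphi_t^h(x_0)$ in powers of $t$ and $h$, and substitute $t=kh$. The coefficient of $h^l$ is a polynomial in $k$ of degree at most $l$, whose $k^l$ coefficient is $x^{(l)}(0)/l!$. Its forward difference has degree at most $l-1$, and its $k^{l-1}$ coefficient is $x^{(l)}(0)/(l-1)!$.

Let $l\ge1$ be the least integer for which the vector
$$\mu=\Big(\sum_{j:\,i_j=i}m_jk_j^{\,l-1}\Big)_{i=1}^d\in\mathbb Z^d$$
is nonzero. Vandermonde matrices are invertible, so $l\le K$, and $|\mu|\le Kn^{2K}$. All lower moments vanish. The coefficient of $\tau^l$ in $|m|F(y,\tau)$ is therefore
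$$\frac{\mu\cdot x^{(l)}(0)}{n^l\,(l-1)!}.$$
Since $x_0$ is generic, its modulus is at least $n^{-C_0}$ for large $n$, where $C_0$ *does not depend on $N$*.

*Step 3: oscillation.* Fix $N>K+C_0$. Apply Lemma 6 to $\partial_\tau F$ and use (9). We obtain $N_2$ such that, for large $n$,
$$\max_{1\le j\le N_2}|f^{(j)}(\tau)|\ge cn^{-C_0}\qquad\text{for all }\tau\in[0,\tau_1].$$
The derivatives of $f$ up to order $N_2+1$ are $\mathcal O(n^K)$. Hence the range of $\tau$ splits into at most $n^C$ intervals, on each of which one fixed derivative has modulus at least $cn^{-C_0}/2$. On each interval use van der Corput's lemma, or one integration by parts if that derivative is the first. The expectation is at most $n^C\Lambda^{-1/N_2}=\mathcal O(n^{-\infty})$. ∎

## 4 Error analysis of one-step methods with limited-precision SR

### 4.1 A probabilistic error bound

**Theorem 8.** *Fix $\tau>0$ and $0<\lambda<1$. Let $x_0$ be drawn from a probability density, and suppose that* (A) *holds almost surely. Put*
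$$B=\sqrt n\,u_p+\sqrt n\,u_{p+r}\log^2n+(nu_{p+r})^{3/2}\log n.$$
*There are constants $c,C,n_0$ such that, for all $n\ge n_0$, all $p$, and all $r\ge0$ with $B\le c$,*
$$\max_{0\le k\le n}|\widehat x_k-x_k|\le CB$$
*with probability at least $1-\lambda$.*

*Proof.* Constants may depend on $\lambda$. Choose a compact set $\mathcal K$ of probability at least $1-\lambda/2$ on which (A) holds and the density is bounded. All expectations below are restricted to the event $x_0\in\mathcal K$.

For large $n$, the maps $x_0\mapsto x_k$ are injective on $\mathcal K$, with Jacobians bounded below. Thus each $x_{k,i}$ is bounded and has a bounded density. Let $e_{k,i}\le e_{\max}$ be its exponent. Choose $\delta_0>0$ so that the $\delta_0$-neighborhoods of the $x_k$ lie in a fixed compact subset of $\Omega$. Let $\delta\le\delta_0$ be a deterministic number, to be chosen at the end. No constant will depend on $\delta$.

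We first bound three random quantities.

*The martingale.* Replace $\alpha_k$ by zero once $|z_k|$ has exceeded $\delta$, and put $A=\max_j|\sum_{k<j}\alpha_k|$. Doob's inequality gives $\mathbb EA\le C\sqrt n\,u$.

*The discrepancies.* Let $N_{i,e}$ be the number of maximal intervals of indices on which $e_{k,i}=e$. Such an interval can start at $k\ge1$ only if $|x_{k,i}|$ is within $Ch$ of $2^e$ or $2^{e+1}$. Hence $\mathbb EN_{i,e}\le1+Cnh\le C$.

Put $D_{i,e}=D_i(h/(2^e\varepsilon),x_0)$. Since $h/(2^e\varepsilon)\ge c/\eta$ for $e\le e_{\max}$, Lemma 3 gives $\varepsilon\,\mathbb ED_{i,e}\le CB$. Define
$$R=\sum_{i,\,e\le e_{\max}}2^e\varepsilon N_{i,e}D_{i,e}\le\Big(\sum2^{e/2}N_{i,e}\Big)\Big(\sum2^{e/2}\varepsilon D_{i,e}\Big).$$
The two factors have expectations at most $C$ and $CB$.

*Changes of exponent.* Let $\delta'=\delta+Ch$, where $Ch$ bounds $|\widehat\Delta_k|$. Call $(k,i)$ exceptional if $|x_{k,i}|$ is within $\delta'$ of a power of two.

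Suppose that $|z_k|\le\delta$. If $(k,i)$ is not exceptional, then (5) holds for $\beta_{k,i}$ with $e=e_{k,i}$. If it is exceptional, that formula is in error by at most $2\varepsilon(|x_{k,i}|+\delta')$. Let $W$ be the sum of these bounds over all exceptional pairs. The densities are bounded, so
$$\mathbb EW\le Cn\varepsilon\Big(\delta'^2+\delta'\sum_{e\le e_{\max}+1}2^e\Big)\le C(\eta\delta+\varepsilon).$$

By Markov's inequality, with probability at least $1-\lambda$ we have $x_0\in\mathcal K$ and
$$A+R+W\le C(B+\eta\delta).\tag{10}$$

It remains to control the feedback on this event. Suppose that $|z_k|\le\delta$ for all $k<j$, and let $Z=\max_{k<j}|z_k|$. On an interval of indices with $e_{k,i}=e$, the arguments $\widehat\Delta_{k,i}/(2^e\varepsilon)$ and $\Delta_{k,i}/(2^e\varepsilon)$ differ by at most $Ch(Z+u)/(2^e\varepsilon)$. Apply (4) on each such interval, multiply by $2^e\varepsilon$, and substitute in (7). For every $l<j$ this gives
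$$|z_j-z_l|\le C_1\frac{j-l}n(Z+u)+2A+R+W.\tag{11}$$

Split the steps into a bounded number of windows of length at most $n/(2C_1)$. Let $Z_m$ be the maximum of $|z_k|$ over $k\le j$ up to the end of window $m$, with $Z_0=|z_0|\le Cu$. By (11),
$$Z_m\le2Z_{m-1}+u+2(2A+R+W).$$
Together with (10), this yields $|z_j|\le C_2(B+\eta\delta)$.

Take $\delta=2C_2B$. If $c$ is small, then $\delta\le\delta_0$ and $C_2\eta\le1/2$. Hence $|z_j|\le\delta$, and induction on $j$ completes the proof. ∎

*Remark 9.* For $r=0$ the arithmetic is deterministic, and the probability refers only to $x_0$. If $n\le2^{p/2}$, then $(nu_p)^{3/2}\le\sqrt{2n}\,u_p$. The error of RN is then $\mathcal O(u_p\sqrt n\log^2n)$.

### 4.2 The limit law

Let $e_i(t)$ be the exponent of $x_i(t)$, and let $E(t)=\operatorname{diag}(2^{e_i(t)})$, with a zero entry when $x_i(t)=0$. Let $M(t,s)=D\varphi_{t-s}(x(s))$.

**Theorem 10.** *Assume* (B). *Let $x_0$ be generic, which is the case for almost every $x_0$, and let the solution exist on $[0,\tau_*]$. Let $h=\tau/n$, with $\tau$ uniform on $[\tau_*,\tau_*+1/n]$. Fix $r\ge0$, and let $n\to\infty$ with $p/\log n\to\infty$.*

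*Then the piecewise linear process with values $\zeta_k=(\widehat x_k-x_k)/(\sqrt n\,u_p)$ at the times $t_k=k\tau_*/n$ converges in law, in $C([0,\tau_*];\mathbb R^d)$, to*
$$\zeta(t)=\sqrt{\frac{\kappa_r}{\tau_*}}\int_0^tM(t,s)E(s)\,d\mathcal W(s),\qquad\kappa_r=\frac16-\frac{4^{-r}}{12},$$
*where $\mathcal W$ is a standard $d$-dimensional Brownian motion.*

*Proof.* The worst-case bound is $z_k=\mathcal O(nu)=o(1/n)$. Both $\widehat x_k$ and $\widehat x_k+\widehat\Delta_k$ are therefore within $C_0/n$ of $x(t_k)$, for some $C_0$.

Call $(k,i)$ regular if $|x_i(t_k)|$ is farther than $C_0/n$ from every power of two. For regular pairs, (5) holds with the deterministic exponent $e=e_i(t_k)$, and $c/n\le2^e\le C$. We suppress the indices of $e$ below.

Each $x_i$ has finitely many intervals of monotonicity. By Definition 4, $|x_i'|$ is bounded below when $|x_i|$ is close to zero or to a power of two. Hence only $\mathcal O(\log n)$ pairs are irregular. Their rounding errors contribute $o(1)$ to $\zeta$, and we omit them from all sums.

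*Step 1: the exact phases.* Put $\theta_{k,i}=\Delta_{k,i}/(2^eu)$. Let $e_{\max}$ bound the exponents, and set $\Lambda=1/(2^{e_{\max}}u)$. Each $\theta_{k,i}$ equals $\Lambda\Delta_{k,i}$ times a positive integer of size $\mathcal O(n)$.

By Lemma 7, in which $K$ is arbitrary, and the Erdős–Turán–Koksma inequality, any fixed number of distinct phases are jointly uniform on boxes up to $\mathcal O(n^{-\infty})$. A function of bounded variation is an integral of indicators of intervals. Consider sums of periodic functions of single phases, with uniformly bounded size and variation. *Every fixed joint moment of such sums agrees, up to $\mathcal O(n^{-\infty})$, with its value for independent uniform phases.*

For a real number $g$, define
$$S_{j,i}(g)=\frac1{\sqrt n}\sum_{k<j}2^e\,\psi_r\Big(\theta_{k,i}+\frac g{2^e\sqrt n}\Big),\qquad S_j=S_j(0).$$
For fixed $g$, ties have probability $\mathcal O(n^{-\infty})$ and can be ignored. We have $\mathbb E|S_j-S_l|^4\le C((j-l)/n)^2$, so $S$ is tight. By the method of moments and (6), $S$ converges to a centered Gaussian process with independent increments and covariance
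$$\frac{4^{-r}}{12\,\tau_*}\int_0^tE(s)^2\,ds.\tag{12}$$

Moreover, $\int_0^1(\psi_r(\theta+s)-\psi_r(\theta))^2d\theta\le C|s|$. The increment of $S(g)-S$ over an interval $J$ thus has second moment at most $C_g|J|n^{-3/2}$. By (2), for every fixed $g$,
$$\max_j|S_j(g)-S_j|=o_P(1).\tag{13}$$

*Step 2: the computed phases.* Put $g_k=\sqrt n\,(\widehat\Delta_k-\Delta_k)/u$. Taylor's formula and $|\zeta_k|\le C\sqrt n$ give
$$g_k=\tau_*Db(x(t_k))\zeta_k+\mathcal O(n^{-1/2}).\tag{14}$$
The computed phase is $\widehat\theta_{k,i}=\theta_{k,i}+g_{k,i}/(2^e\sqrt n)$. By (5) and (7),
$$\zeta_j=\frac1n\sum_{k<j}g_k+\widehat S_j+A_j+o(1),\tag{15}$$
where
$$\widehat S_{j,i}=\frac1{\sqrt n}\sum_{k<j}2^e\psi_r(\widehat\theta_{k,i}),\qquad A_j=\frac1{u\sqrt n}\sum_{k<j}\alpha_k.$$
The martingale $A$ has increments $\mathcal O(n^{-1/2})$, so it satisfies the same fourth-moment bound as $S$. Hence $Y=S+A$ is tight.

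Suppose that $|g_{k,i}-g|\le\gamma$ for $l\le k<j$. By (3), the increment of $\widehat S_{\cdot,i}$ lies between those of $S_{\cdot,i}(g-\gamma)$ and $S_{\cdot,i}(g+\gamma)$, up to $2\gamma(j-l)/n$. With (13), we obtain
$$\big|(\widehat S_{j,i}-\widehat S_{l,i})-(S_{j,i}-S_{l,i})\big|\le2\gamma\frac{j-l}n+o_P(1).\tag{16}$$
The last term is uniform in $l$ and $j$, and in $(g,\gamma)$ from any fixed finite set.

*Step 3: tightness.* Fix $L\ge1$, and suppose that $|\zeta_k|\le L$ for $l\le k<j$. Use (14), (15), and (16) with $g=0$ and $\gamma=CL$. Then
$$|\zeta_j-\zeta_l|\le C_1L\frac{j-l}n+|Y_j-Y_l|+o_P(1).\tag{17}$$

Given $\lambda>0$, choose $H$ such that $\max|Y_j|\le H$ with probability at least $1-\lambda$. Split the steps into a bounded number of windows of length at most $n/(2C_1)$. Set $L_0=1$ and $L_m=2(L_{m-1}+2H+1)$. With probability at least $1-\lambda-o(1)$, induction on $j$ in (17) shows that $|\zeta_j|\le L_m$ throughout window $m$, for all $m$.

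Thus $\max|\zeta_j|$ is bounded in probability. Now (17) and the tightness of $Y$ show that $\zeta$ is tight.

*Step 4: removing the feedback.* Fix $\gamma,\lambda>0$. By tightness and (14), we can choose a fixed partition into short windows, and a fixed finite subset of $\gamma\mathbb Z$, with the following property. With probability at least $1-\lambda-o(1)$, on each window each $g_{k,i}$ stays within $\gamma$ of one point of that subset.

Summing (16) over the windows gives $\max_j|\widehat S_j-S_j|\le2\gamma+o_P(1)$ on this event. Since $\gamma$ and $\lambda$ are arbitrary, uniformly in $j$,
$$\zeta_j=\frac{\tau_*}n\sum_{k<j}Db(x(t_k))\zeta_k+Y_j+o_P(1).\tag{18}$$

*Step 5: the random bits.* The components of $A$ have zero predictable covariation. By (5), their predictable variations are $n^{-1}\sum_{k<j}4^ev_r(\widehat\theta_{k,i})$.

The function $v_r$ is a step function. If $\max|\zeta_k|\le L$, then $v_r(\widehat\theta_{k,i})=v_r(\theta_{k,i})$ unless $\theta_{k,i}$ is within $CL/(2^e\sqrt n)$ of a jump. By Step 1, the expected contribution of those terms is $\mathcal O(Ln^{-1/2})$. Step 1 also gives the weak law of large numbers for $4^ev_r(\theta_{k,i})$. By (6), the predictable variation of $A$ converges in probability to
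$$\frac{1-4^{-r}}{6\,\tau_*}\int_0^tE(s)^2\,ds.\tag{19}$$

Write $\tau=\tau_*+U/n$. Every subsequence has a further subsequence along which this convergence holds conditionally on almost every $U$. We apply the martingale functional central limit theorem: if the increments tend uniformly to zero and the predictable variation converges to a continuous deterministic function, then the martingale converges to the Gaussian martingale with that variation (see, for example, [1, sect. 18]).

The conditional limit does not depend on $U$, whereas $S$ is a function of $U$. Hence $A$ and $S$ are asymptotically independent. Adding (12) and (19), we find that $Y$ converges to $\sqrt{\kappa_r/\tau_*}\int_0^tE\,d\mathcal W$.

By (18), every limit point of $\zeta$ solves $\zeta(t)=\int_0^tDb(x(s))\zeta(s)\,ds+Y(t)$. Variation of constants gives the stated process. ∎

*Remark 11.* For RN we have $\kappa_0=1/12$. The limit is then exactly the one obtained by treating the local errors as independent and uniform over one unit in the last place. Yet the only random input is the step size, which the machine stores in $p$ bits, and $p$ may be as small as $\log n\log\log n$. Since $\kappa_r$ increases to $1/6$, random bits increase the error in this regime.

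*Remark 12.* If $\mathcal H$ is a smooth first integral, then $\nabla\mathcal H(x(t))^{\mathsf T}M(t,s)=\nabla\mathcal H(x(s))^{\mathsf T}$. Under the hypotheses of Theorem 10, the quantity $(\mathcal H(\widehat x_n)-\mathcal H(x_n))/(\sqrt n\,u_p)$ is therefore asymptotically normal, with mean zero and variance
$$\frac{\kappa_r}{\tau_*}\int_0^{\tau_*}\|E(s)\nabla\mathcal H(x(s))\|_2^2\,ds.$$
This is Brouwer's square-root law for the energy, on any fixed time interval.

## 5 Bound analysis

The last term in Theorem 8 describes a real effect. Near an inflection point, consecutive increments are almost equal and are rounded in the same direction. This is the kind of accumulation observed in [16].

**Theorem 13.** *Fix $x_0$ and $\tau$ such that the solution exists on $[0,\tau]$. Suppose that, for some $i$ and $t_0\in(0,\tau)$, we have $x_i''(t_0)=0$ and $x_i'''(t_0)\ne0$, and $|x_i(t_0)|$ is neither zero nor a power of two. There are $c,C>0$ such that, if $\eta=nu_{p+r}\le c$ and $\sqrt n\,u_p\le\eta^{3/2}$, then*
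$$\max_{0\le k\le n}|\widehat x_k-x_k|\ge c\,\eta^{3/2}$$
*with probability at least $1-C\sqrt\eta$.*

*Proof.* From $\sqrt n\,\varepsilon\le\eta^{3/2}$ we get $n\eta\ge1$, so $h\le\tau\eta$. Let $e$ be the exponent of $x_i(t_0)$, and put $\theta_k=\Delta_{k,i}/(2^e\varepsilon)$. By (8),
$$\theta_{k+1}-\theta_k=\frac{\tau h}{2^e\eta}\big(x_i''(kh)+\mathcal O(h)\big).$$

Consider the steps with $L\sqrt\eta\le kh-t_0\le2L\sqrt\eta$. For small $\eta$, these differences have one sign and size comparable to $Lh/\sqrt\eta$, and their sum is comparable to $L^2$. Fix $L$ so that the sum exceeds $3$ in modulus. Each difference is $\mathcal O(\sqrt\eta)$. Hence there is an interval $J$ of these steps, with $|J|$ comparable to $n\sqrt\eta$, on which $\theta_k\bmod1\in[1/8,3/8]$.

Suppose that $\max|z_k|\le\eta^{3/2}$, since otherwise there is nothing to prove. Formula (5) then applies on $J$, and the computed phases differ from $\theta_k$ by at most
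$$C(\eta^{3/2}+u)/\eta\le C\sqrt\eta\le1/16.$$
Therefore $\sum_J\beta_{k,i}\le-2^e\varepsilon|J|/16\le-c_1\eta^{3/2}$.

The other terms of (7) are smaller. The sum of $|\widehat\Delta_k-\Delta_k|$ over $J$ is $\mathcal O(\eta^2)$. The martingale sum over $J$, stopped when $|z_k|$ exceeds $\eta^{3/2}$, has variance at most $Cu^2n\sqrt\eta\le C\eta^{7/2}$. By the Bienaymé–Chebyshev inequality, its modulus is at most $c_1\eta^{3/2}/4$ with probability at least $1-C\sqrt\eta$. On this event, $z_{k,i}$ changes by at least $c_1\eta^{3/2}/2$ across $J$. ∎

**Corollary 14.** *Let*
$$r_*=\max\Big\{0,\ \frac{2\log_2n-p}3\Big\}.$$

1. *Under the hypotheses of Theorem 8, if $n$ is large, $\sqrt n\,u_p$ is small, and $r\ge r_*+2\log_2\log_2n$, then the error is at most $C\sqrt n\,u_p$ with probability at least $1-\lambda$.*
2. *For a problem as in Theorem 13, if $r<r_*$ and $\eta$ is small, then the error is at least $c\,2^{3(r_*-r)/2}\sqrt n\,u_p$ with probability at least $1-C\sqrt\eta$.*

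*Proof.* Substitute $u_{p+r}=2^{-r}u_p$ and
$$\frac{\eta^{3/2}}{\sqrt n\,u_p}=2^{(2\log_2n-p+1-3r)/2}$$
in the two theorems. ∎

*Remark 15.* We have $r_*<(\log_2n)/2$ for all $1<n<2^{2p}$, which includes the whole range in which $\sqrt n\,u_p$ is small. For $n=2^{26}$ steps in `binary64`, the two quantities are $0$ and $13$. For $n=2^{18}$ steps in `binary32`, they are $4$ and $9$. These comparisons ignore constants and the $\log\log n$ term.

The gain depends on rounding to nearest in Definition 2. Truncation errors in a coordinate of fixed sign cannot cancel, and our bounds do not apply to that variant.

## 6 Examples

Condition (B) holds for analytic $b$ and $\Phi$ whenever the components of $b$ are linearly independent and an open set of initial values has bounded forward orbits. Indeed, a bounded polynomial $w\cdot x(t)$ is constant, so $w\cdot b$ would vanish on an open set, and hence everywhere. This criterion applies to all three systems below.

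### 6.1 Kepler problem

For $q'=v$, $v'=F(q)$, the acceleration is $a=(F(q),DF(q)v)$. Condition (A) holds along any solution on which no row of $DF$ vanishes. For $F(q)=-q/\|q\|_2^3$ the matrix $DF$ is invertible, so (A) holds for every collision-free solution.

### 6.2 Lorenz system

Let $x'=\sigma(y-x)$, $y'=\rho x-y-xz$, and $z'=xy-\beta z$, with positive parameters. Then $\partial_ya_1=-\sigma(1+\sigma)\ne0$, and
$$\partial_ya_2=\sigma(\rho-z)+1-x^2,\qquad\partial_za_2=(1+\beta+\sigma)x-\sigma y,$$
$$\partial_ya_3=2\sigma y-(1+\beta+\sigma)x,\qquad\partial_za_3=\beta^2-x^2.$$
The critical points of $a_2$ and $a_3$ thus lie on finitely many curves. The orbits through these curves form a null set, so (A) holds for almost every initial value and every $\tau$.

### 6.3 A shifted oscillator

For $x_1'=x_2$, $x_2'=3-x_1$, condition (A) always holds. If $\tau>\pi$, every nonconstant solution also satisfies the hypothesis of Theorem 13, at a time when $x_1=3$. Both parts of Corollary 14 therefore apply to the same problem.

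This example also shows that Theorem 8 cannot hold uniformly over all initial values. With Euler's method, the computed solution starting at $(3,y)$, where $y\in\mathcal F$ and $h|y|\approx\varepsilon/2$, never moves. Its error is of order $nu_{p+r}$.

## 7 Conclusions

For nondegenerate differential equations and typical data, the deterministic errors of limited-precision SR cancel when its first rounding is to nearest. Square-root growth then needs about $\max\{0,(2\log_2n-p)/3\}$ random bits, and inflection points show that this number cannot be lowered in general. For $n\le2^{p/2}$, ordinary RN already achieves that growth up to logarithmic factors. For analytic equations satisfying (B), with a randomized step size and $p/\log n\to\infty$, the Gaussian law of the classical statistical model holds.

The time interval is fixed throughout, and the constants depend on the problem and are not explicit. We have not proved the Gaussian law when $p/\log n$ stays bounded, nor removed the logarithms from Theorem 8.

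## References

1. P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.
2. D. Brouwer, On the accumulation of errors in numerical integration, *Astron. J.* 46 (1937).
3. J. W. S. Cassels, Some metrical theorems of Diophantine approximation III, *Proc. Cambridge Philos. Soc.* 46 (1950).
4. M. P. Connolly, N. J. Higham, and T. Mary, Stochastic rounding and its probabilistic backward error analysis, *SIAM J. Sci. Comput.* 43 (2021).
5. P. Diamond and I. Vladimirov, Asymptotic independence and uniform distribution of quantization errors for spatially discretized dynamical systems, *Int. J. Bifurcation Chaos* 8 (1998).
6. M. Drmota and R. F. Tichy, *Sequences, Discrepancies and Applications*, Springer, 1997.
7. E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis, Probabilistic error analysis of limited-precision stochastic rounding, *SIAM J. Sci. Comput.* 47 (2025); arXiv:2408.03069.
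8. E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis, Probabilistic error analysis of limited-precision stochastic rounding: Horner's algorithm and pairwise summation, arXiv:2603.24161.
9. E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis, What is new in stochastic rounding: a survey on theory, hardware, and applications, arXiv:2603.06060.
10. P. Erdős and J. F. Koksma, On the uniform distribution modulo 1 of sequences $(f(n,\theta))$, *Indag. Math.* 11 (1949).
11. A. Fitzgibbon and S. Felix, On stochastic rounding with few random bits, *Proc. 32nd IEEE Symp. Computer Arithmetic* (2025); arXiv:2504.20634.
12. G. E. Forsythe, Reprint of a note on rounding-off errors, *SIAM Rev.* 1 (1959).
13. E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.
14. E. Hairer, R. I. McLachlan, and A. Razakarivony, Achieving Brouwer's law with implicit Runge–Kutta methods, *BIT* 48 (2008).
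15. P. Henrici, *Discrete Variable Methods in Ordinary Differential Equations*, Wiley, 1962.
16. H. D. Huskey, On the precision of a certain procedure of numerical integration, with an appendix by D. R. Hartree, *J. Res. Nat. Bur. Standards* 42 (1949).
17. L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.
18. H. Rademacher, On the accumulation of errors in processes of integration on high-speed calculating machines, *Ann. Comput. Lab. Harvard Univ.* 16 (1948).
19. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
20. F. Vivaldi and I. Vladimirov, Pseudo-randomness of round-off errors in discretized linear maps on the plane, *Int. J. Bifurcation Chaos* 13 (2003).
21. J.-P. Françoise and Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, *J. Funct. Anal.* 146 (1997).
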